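\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Os}{\mathcal{O}_\ast}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\zo}{z^{\mathrm{opt}}}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}

\begin{document}

\title[Sharp rates for dynamic ensemble Kalman inversion]{Sharp convergence rates for ensemble Kalman inversion in linear and nonlinear dynamic inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

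\begin{abstract}
In a dynamic inverse problem, a fixed parameter is observed through noisy measurements whose forward operator changes at every step. For linear operators, Weissmann, Chada and Tong bounded the expected excess loss of dynamic ensemble Kalman inversion (DEKI) after $T$ steps by $\cO(\log(T)^2/T^\lambda)$, where $\lambda<1$ depends on the initial ensemble. We prove that the exact order is $\log(T)/T$ and identify the leading constant. We allow slower mixing, larger step sizes, zero regularization and any ensemble size, the loss being minimized over the affine hull of the ensemble. We then show that twice the last ensemble mean minus its running average attains the optimal order $1/T$, with the same constant as the estimator that uses all data at once. Finally, we treat nonlinear operators under a gradient growth condition. There the exact exponent is the minimum of one and the smallest eigenvalue of the Hessian relative to the Gauss--Newton matrix, and a longer step for the ensemble mean restores the order $1/T$.
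\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

This article concerns the recovery of a parameter from a stream of noisy observations, each taken with its own forward operator. Such data arise when sensors move, or when a coefficient of the underlying model fluctuates. Consecutive operators are then typically correlated or periodic. Weissmann, Chada and Tong \cite{WCT24} adapted ensemble Kalman inversion (EKI) to this situation and called the method dynamic EKI (DEKI). They obtained an algebraic convergence rate for linear operators and named the nonlinear case as a principal open direction. Our aim is to determine the true rate in both cases and to show how the optimal one can be reached.

\subsection{Preliminaries}

EKI \cite{ILS13} moves particles $z_t^{(1)},\dots,z_t^{(J)}\in\R^d$ using only evaluations of the forward map. We denote their mean, deviations and covariance by
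\[
\bar z_t=\frac1J\sum_{j=1}^J z_t^{(j)},\qquad e_t^{(j)}=z_t^{(j)}-\bar z_t,\qquad C_t=\frac1J\sum_{j=1}^J e_t^{(j)}(e_t^{(j)})^\top .
\]
For a fixed linear operator and fixed data, the continuous-time method is a gradient flow preconditioned by $C_t$ \cite{SS17,CST20}, and $C_t^{-1}$ grows linearly in time \cite{GHLS20,BW23}. The norm weighted by $C_t^{-1}$ serves as a Lyapunov function in \cite{W26}. We use discrete, time-dependent versions of these ideas. Rates for fixed nonlinear operators are given in \cite{CT22,W22}, and a randomized variant that converges geometrically for a fixed linear least-squares problem is given in \cite{LLSW26}. Subsampling from a fixed data set is studied in \cite{HLS23}.

For changing operators with new noise at each step, the best bounds we know are those of \cite{WCT24}. They require linear operators, a regularization parameter $\alpha>0$, and $C_0\succ\sigma_l I$ with $\lambda=2\alpha\sigma_l\in(0,1)$. For ergodic data with mixing time $\tau_\varepsilon$, \cite[Theorem 2.1]{WCT24} bounds the expected excess loss by
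\begin{equation}\label{eq:old}
\cO\Big(\varepsilon+\frac{1+\tau_\varepsilon(1+\log\tau_\varepsilon+\log T)}{T^\lambda}\Big).
\end{equation}
The resulting rate is $\log(T)^2/T^\lambda$ for geometrically mixing data. The same rate is given there for periodic data, and the rate $T^{-\lambda}$ for i.i.d.\ data.

Our results are also related to stochastic approximation. For steps of size $c/t$ it is classical that the error has three regimes, separated by a critical value of $c$ at which a logarithm appears \cite{C54,MR73}. Mean-square asymptotics for linear recursions with Markovian noise and a deterministic, non-critical gain are proved in \cite{CDBM20}. Efficient estimators can be obtained by averaging \cite{PJ92} and by stochastic Gauss--Newton methods \cite{CGP20}. In DEKI the gain is a random matrix generated by the same dependent data that drive the mean. We show that for linear problems this matrix always tunes itself to the critical value, in all directions at once.

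\subsection{Problem formulation}

On a probability space with a filtration $(\F_t)_{t\ge0}$ we observe
\begin{equation}\label{eq:obs}
u_t=G_t(z_\ast)+w_t,\qquad t\ge1,
\end{equation}
where $z_\ast\in\R^d$ is unknown and $G_t:\R^d\to\R^p$ is a random map. The pair $(G_t,w_t)$ is $\F_t$-measurable. The noise $w_t\sim\mathcal N(0,\Gamma)$, with $\Gamma\succ0$, is independent of $\F_{t-1}\vee\sigma(G_t)$. We call the operators \emph{exogenous} if the whole sequences $(G_t)$ and $(w_t)$ are independent. This is needed only for lower bounds. All $G_t$ are Lipschitz with a deterministic constant $\sqrt{A_{\max}}$. For $\alpha\ge0$ we put
\[
\Phi_t(z)=\frac12\|G_t(z)-u_t\|^2+\frac\alpha2\|z\|^2,\qquad L=A_{\max}+\alpha .
\]
The goal is to minimize the long-run average $\Phi$ of these losses, up to an additive constant. In the \emph{linear case} $G_t(z)=S_tz$ we write $A_t=S_t^\top S_t$ and
\begin{equation}\label{eq:Phi}
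\Phi(z)=\frac12\langle z-z_\ast,A(z-z_\ast)\rangle+\frac\alpha2\|z\|^2,
\end{equation}
where the deterministic matrix $0\preceq A\preceq A_{\max}I$ is tied to $(A_t)$ by the assumptions below. (The objective in \cite{WCT24} is displayed without the first factor $\frac12$, but the gradient and minimizer used there are those of \eqref{eq:Phi}.)

The initial ensemble is deterministic, with $J\ge2$ and $C_0\ne0$. Let $V$ be the range of $C_0$, let $\Pi$ be the orthogonal projection onto $V$, and let $\Z=\bar z_0+V$. The particles never leave $\Z$, so we set
\[
\zo=\operatorname*{arg\,min}_{z\in\Z}\Phi(z),\qquad \Delta(z)=\Phi(z)-\Phi(\zo).
\]
If $C_0\succ0$, as in \cite{WCT24}, then $\Z=\R^d$. All derivatives are taken along $V$, and covariances and Hessians are regarded as operators on $V$. We write
\[
\xi_t=-\nabla\Phi_t(\zo),\qquad H_t=\nabla^2\Phi_t(\zo),\qquad H=\nabla^2\Phi(\zo).
\]
In the linear case $H_t=\Pi A_t|_V+\alpha I$ and $H=\Pi A|_V+\alpha I$. Since $\nabla\Phi(\zo)=0$, we also have
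\begin{equation}\label{eq:xi}
\xi_t=\Pi(A_t-A)(z_\ast-\zo)+\Pi S_t^\top w_t .
\end{equation}

We use $\|\cdot\|$ for Euclidean and operator norms, and $\|X\|_q=(\E\|X\|^q)^{1/q}$. The symbols $\sC$, $\lesssim$ and $\cO$ involve deterministic constants. We write $X_t=\Os(a_t)$ if for every $q<\infty$ there is $\sC_q$ with $\|X_t\|_q\le\sC_qa_t$. By the inequalities of Minkowski and H\"older, such bounds can be summed and multiplied like deterministic ones.

\subsection{Model assumptions}

\subsubsection*{Ergodic and periodic data}
The two data models of \cite{WCT24} are linear. They require, for each $\varepsilon>0$, an integer $\tau=\tau_\varepsilon\ge1$ such that almost surely, for all $t\ge1$,
\begin{align}
\|\E[A_{t+1+\tau}\mid\F_t]-A\|&\le\varepsilon &&\text{(ergodic data), or}\label{eq:erg}\\
\Big\|\frac1\tau\sum_{k=1}^{\tau}\E[A_{t+k}\mid\F_t]-A\Big\|&\le\varepsilon &&\text{(periodic data).}\label{eq:per}
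\end{align}
By the tower property, each of these implies the following condition, even with the $L^\infty$ norm in place of the $L^2$ norm.

\begin{assumption}[one mixing scale]\label{ass:scale}
The operators are linear, and $\varepsilon\ge0$ and the integer $\tau\ge1$ satisfy
\[
\sup_{t\ge1}\Big\|\frac1\tau\sum_{k=\tau+1}^{2\tau}\E[A_{t+k}\mid\F_t]-A\Big\|_2\le\varepsilon .
\]
\end{assumption}

\subsubsection*{Weakly dependent data}
For an adapted sequence $X=(X_t)_{t\ge1}$ of vectors or matrices, define
\begin{align*}
\rho_q(n)&=\sup_{t\ge0}\big\|\E[X_{t+1}+\dots+X_{t+n}\mid\F_t]\big\|_q,\\
[X]_q&=\sup_{t\ge1}\|X_t\|_q+\sum_{i\ge0}2^{-i/2}\rho_q(2^i).
\end{align*}
We call $X$ \emph{weakly dependent} if $[X]_q<\infty$ for all $q\in[2,\infty)$. This is a non-stationary $L^q$ form of the condition of Maxwell and Woodroofe \cite{MW00}.

\begin{assumption}[weakly dependent data]\label{ass:weak}
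The operators are linear, $H\succ0$, and $(A_t-A)_{t\ge1}$ is weakly dependent.
\end{assumption}

Here $\alpha=0$ is allowed, even if every $S_t$ has rank one. Lemma~\ref{lem:mix} shows that \eqref{eq:erg} or \eqref{eq:per} gives weak dependence whenever $\tau_\varepsilon\lesssim\varepsilon^{-r}$ for some $r<2$. The rate $\log(T)^2/T^\lambda$ of \cite{WCT24} is derived for $\tau_\varepsilon$ of order $\log(1/\varepsilon)$ in \eqref{eq:erg} and of order $1/\varepsilon$ in \eqref{eq:per}.

\subsubsection*{Nonlinear operators}
Let $B_t(z)=DG_t(z)^\top DG_t(z)+\alpha I$ be the Gauss--Newton matrix, and put $B_t=B_t(\zo)$.

\begin{assumption}[nonlinear operators]\label{ass:nl}
We have $\alpha>0$, and the following hold with deterministic constants $K$, $K_q$ and $c_0>0$.
\begin{itemize}
\item[(i)] Each $G_t$ is of class $C^3$, and for all $z\in\Z$,
\[
\big(1+\|G_t(z)-G_t(z_\ast)\|\big)\big(\|D^2G_t(z)\|+\|D^3G_t(z)\|\big)\le K .
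\]
\item[(ii)] The deterministic function $\Phi\in C^2(\Z)$ has a minimizer $\zo$, and for all $z\in\Z$ and $q\in[2,\infty)$,
\[
\|\nabla\Phi(z)\|\ge c_0\|z-\zo\|,\qquad \big[(\nabla\Phi_t(z)-\nabla\Phi(z))_{t\ge1}\big]_q\le K_q(1+\|z\|).
\]
\item[(iii)] The sequences $(H_t-H)$ and $(B_t-B)$ are weakly dependent, for some deterministic $B$.
\end{itemize}
\end{assumption}

Part (i) covers linear maps, and maps that are uniformly bounded together with three derivatives. The growth condition in (ii) follows from strong convexity but does not require convexity. Suppose that $G_t=G(\cdot,a_t)$ for a stationary, exponentially strongly mixing sequence $(a_t)$ independent of the noise, such as a stationary geometrically ergodic Markov chain. For the natural filtration and bounded $f$ we then have $\|\E[f(a_{t+k})\mid\F_t]-\E f(a_1)\|_q\lesssim e^{-ck/q}\sup|f|$. Hence all dependence conditions in (ii) and (iii) follow from (i), with $\Phi=\E\Phi_1$ and $B=\E B_1$.

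\subsection{Our contributions}
\begin{itemize}
\item We replace \eqref{eq:old} by the finite-time bound $\cO(\varepsilon^2+\tau_\varepsilon\log(e+T/\tau_\varepsilon)/T)$, for ergodic and periodic data alike. Neither term can be improved.
\item We prove that the expected excess loss of linear DEKI has exact order $\log(T)/T$, and we compute the constant.
\item We give an extrapolation of the unchanged DEKI trajectory that attains the optimal order $1/T$ without further forward evaluations.
\item For nonlinear operators we find the exact convergence exponent of derivative-free DEKI. A longer step for the mean gives the order $1/T$.
\end{itemize}

\subsection{Outline}
Section~\ref{sec:EKI} states the algorithm and the main results. Section~\ref{sec:bounds} contains the covariance and moment estimates, and Section~\ref{sec:main} proves the theorems. Section~\ref{sec:ex} gives examples on sharpness, and Section~\ref{sec:conc} lists open questions.

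\section{Ensemble Kalman inversion with dynamic forward operators}\label{sec:EKI}

Put $\bar G_{t+1}=\frac1J\sum_jG_{t+1}(z_t^{(j)})$ and $C_t^{zG}=\frac1J\sum_je_t^{(j)}(G_{t+1}(z_t^{(j)})-\bar G_{t+1})^\top$. Given a step size $h>0$ and a factor $\kappa>0$, we iterate
\begin{equation}\label{eq:DEKI}
\begin{split}
g_t^{(j)}&=C_t^{zG}\big(G_{t+1}(z_t^{(j)})-u_{t+1}\big)+\alpha C_tz_t^{(j)},\qquad \bar g_t=\frac1J\sum_{j=1}^Jg_t^{(j)},\\
z_{t+1}^{(j)}&=z_t^{(j)}-hg_t^{(j)}-(\kappa-1)h\bar g_t .
\end{split}
\end{equation}
DEKI is the case $\kappa=1$. For linear operators it reads
\[
z_{t+1}^{(j)}=z_t^{(j)}-hC_t\big(S_{t+1}^\top(S_{t+1}z_t^{(j)}-u_{t+1})+\alpha z_t^{(j)}\big),
\]
which is the scheme analyzed in \cite{WCT24}. Other values of $\kappa$ rescale the step of the mean only, and occur only in Theorem~\ref{thm:nl}. The idea of using different gains for the mean and the deviations is taken from the filter of Sakov and Oke \cite{SO08}, where their ratio is two.

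Throughout we assume
\begin{equation}\label{eq:step}
hL\tr C_0\le\tfrac12 .
\end{equation}
This is weaker than the condition $h\tr C_0\le\alpha/(JL^2)$ imposed in \cite{WCT24}. Besides $\bar z_T$ we consider the \emph{extrapolated mean}
\begin{equation}\label{eq:extra}
\hat z_T=2\bar z_T-\frac1T\sum_{t=1}^T\bar z_t .
\end{equation}

The mechanism behind our results is as follows. In the linear case $hC_t$ is close to $(2tH)^{-1}$, so the error $x_t=\bar z_t-\zo$ nearly satisfies
\[
2t(x_{t+1}-x_t)+x_t=H^{-1}\xi_{t+1}.
\]
The solution weights $\xi_t$ in proportion to $t^{-1/2}$, and these unequal weights cost a logarithm. Summing the same equation over $t$ shows that \eqref{eq:extra} weights all $\xi_t$ equally.

\subsection{Main results}

We begin with the bound that replaces \eqref{eq:old}.

\begin{thm}[finite-time bound]\label{thm:finite}
Let $\kappa=1$ and $\alpha>0$, and let \eqref{eq:step} and Assumption~\ref{ass:scale} hold. Then for all $T\ge1$,
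\[
\E\Delta(\bar z_T)\le\sC\Big(\varepsilon^2+\frac{\tau\log(e+T/\tau)+\|(hC_0)^{-1/2}(\bar z_0-\zo)\|^2}{T}\Big),
\]
where $\sC$ depends only on $\alpha$, $A_{\max}$, $\tr\Gamma$ and $\|z_\ast-\zo\|$.
\end{thm}

The next theorem identifies the leading term of the error.

\begin{thm}[exact rate and extrapolation]\label{thm:sharp}
Let $\kappa=1$ and $\alpha\ge0$, and let \eqref{eq:step} and Assumption~\ref{ass:weak} hold. Then
\begin{align}
\bar z_T-\zo&=\frac1{2\sqrt T}\,H^{-1}\sum_{t=1}^T\frac{\xi_t}{\sqrt t}+\Os(T^{-1/2}),\label{eq:exp1}\\
\hat z_T-\zo&=\frac1T\,H^{-1}\sum_{t=1}^T\xi_t+\Os(T^{-2/3}).\label{eq:exp2}
\end{align}
Moreover, the following hold.
\begin{itemize}
\item[(i)] For $T\ge2$ we have $\Delta(\bar z_T)=\Os(\log(T)/T)$ and $\Delta(\hat z_T)=\Os(1/T)$.
\item[(ii)] If the limit $\sigma^2=\lim_{n\to\infty}\frac1n\E\|H^{-1/2}\sum_{t=1}^n\xi_t\|^2$ exists, then
\[
\lim_{T\to\infty}\frac{T}{\log T}\,\E\Delta(\bar z_T)=\frac{\sigma^2}8,\qquad \lim_{T\to\infty}T\,\E\Delta(\hat z_T)=\frac{\sigma^2}2 .
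\]
\item[(iii)] If the operators are exogenous, then
\[
\liminf_{T\to\infty}\frac{T}{\log T}\,\E\Delta(\bar z_T)\ge\frac{\lambda_{\min}(\Gamma)}8\,\tr(I-\alpha H^{-1}).
\]
The right-hand side is positive unless $A$ vanishes on $V$.
\end{itemize}
\end{thm}

For i.i.d.\ pairs $(S_t,w_t)$ we have $\sigma^2=\E\|H^{-1/2}\xi_1\|^2$. The limit also exists if $(\xi_t)$ is stationary with summable autocovariances, or if the operators are deterministic and periodic. It does not depend on $h$, and it depends on the initial ensemble only through $\Z$.

\begin{cor}[ergodic, periodic and i.i.d.\ data]\label{cor:main}
Let the operators be linear, let $\kappa=1$ and $H\succ0$, and assume \eqref{eq:step}. Suppose that \eqref{eq:erg} or \eqref{eq:per} holds for all $\varepsilon\in(0,1]$, with $\tau_\varepsilon\lesssim\varepsilon^{-r}$ for some $r<2$. Then
\[
\E\Delta(\bar z_T)=\cO\Big(\frac{\log T}T\Big),\qquad \E\Delta(\hat z_T)=\cO\Big(\frac1T\Big).
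\]
The first rate is exact whenever the operators are exogenous and $A|_V\ne0$.
\end{cor}

Example~\ref{ex:slow} shows that the corollary fails at $r=2$. The lower bound also shows that the endpoint $\lambda=1$ has to be excluded from \cite[Corollary 2.2]{WCT24}, whose proof treats $\lambda<1$.

\begin{remark}[optimality of the extrapolation]
For $\alpha>0$, the minimizer of $\sum_{t\le T}\Phi_t$ over $\Z$ is $\zo+(\sum_{t\le T}H_t)^{-1}\sum_{t\le T}\xi_t$. By Lemma~\ref{lem:mom}(a) and \eqref{eq:exp2}, it differs from $\hat z_T$ by $\Os(T^{-2/3})$. For $\alpha=0$, $V=\R^d$ and $\Gamma=I$, the limit is the ground truth $z_\ast$. The covariance of $\sqrt T(\hat z_T-z_\ast)$ then tends to the inverse Fisher information $A^{-1}$.

No estimator improves on the order $1/T$ uniformly in $z_\ast$. Indeed, take exogenous operators and $v\in V$ with $Av\ne0$. The laws of $T$ observations under $z_\ast$ and under $z_\ast+T^{-1/2}v$ have bounded relative entropy, while the two minimizers differ by $T^{-1/2}(I-\alpha H^{-1})v\neq0$. Le Cam's two-point bound \cite[Chapter 2]{T09} gives the claim.

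Plain averaging does not remove the logarithm. The running average equals $2\bar z_T-\hat z_T$, so its excess loss is asymptotically four times that of $\bar z_T$.
\end{remark}

For nonlinear operators the ensemble learns $B$, whereas the drift of the mean is governed by $H$. Both matrices are positive definite under Assumption~\ref{ass:nl}, and their ratio determines the rate.

\begin{thm}[nonlinear operators]\label{thm:nl}
Let $\kappa>0$, and let \eqref{eq:step} and Assumption~\ref{ass:nl} hold. Let $\mu$ be the smallest eigenvalue of $B^{-1}H$ and put $\nu=\kappa\mu$. Then for $T\ge2$,
\[
\Delta(\bar z_T)=\begin{cases}\Os(T^{-\nu}),&\nu<1,\\ \Os(\log(T)^2/T),&\nu=1,\\ \Os(1/T),&\nu>1.\end{cases}
\]
Suppose in addition that $\nu\ne1$, that the operators are exogenous, and that $\langle v,(B-\alpha I)v\rangle>0$ for some $v\in V$ with $Hv=\mu Bv$. Then the rate is exact:
\[
\liminf_{T\to\infty}T^{\min(\nu,1)}\,\E\Delta(\bar z_T)>0 .
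\]
\end{thm}

The initial mean need not be close to $\zo$. The condition on $v$ says that the data are informative in a slowest direction. Since $\mu\ge c_0/L$, every $\kappa>L/c_0$ gives the rate $1/T$.

\section{Ensemble collapse and moment bounds}\label{sec:bounds}

We first control the covariance, and then sums of dependent variables. Let $E_t:\R^J\to V$ and $Y_t:\R^J\to\R^p$ have the columns $\sqrt{h/J}\,e_t^{(j)}$ and $\sqrt{h/J}\,(G_{t+1}(z_t^{(j)})-\bar G_{t+1})$, respectively. Put
\[
P_t=E_tE_t^\top=hC_t,\qquad M_t=Y_t^\top Y_t+\alpha E_t^\top E_t,
\]
and note that $hC_t^{zG}=E_tY_t^\top$. The next two lemmas hold pathwise, for arbitrary data $(u_t)$ and with constants that do not depend on the data.

\begin{lem}[subspace property and ensemble collapse]\label{lem:collapse}
Under \eqref{eq:step} the particles stay in $\Z$ and $P_t$ is invertible on $V$. Moreover $E_{t+1}=E_t(I-M_t)$ and
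\[
0\preceq M_t\preceq\tfrac12I,\qquad \|P_t\|\le\frac1{2L+\alpha t},\qquad \|P_{t+1}-P_t\|\le2L\|P_t\|\tr P_t .
\]
\end{lem}

\begin{proof}
As in \cite{ILS13}, all increments are linear combinations of the $e_t^{(j)}$, so the particles stay in $\Z$. Subtracting the mean in \eqref{eq:DEKI} gives the recursion for $E_t$, and hence $P_{t+1}=E_t(I-M_t)^2E_t^\top$. Since
\[
\|Y_t\|^2\le\frac hJ\sum_{j=1}^J\|G_{t+1}(z_t^{(j)})-G_{t+1}(\bar z_t)\|^2\le A_{\max}\tr P_t,
\]
we have $\|M_t\|\le L\tr P_t$. If $L\tr P_t\le\frac12$, then $\frac14I\preceq(I-M_t)^2\preceq I-M_t\preceq I-\alpha E_t^\top E_t$, and therefore
\begin{equation}\label{eq:mono}
\tfrac14P_t\preceq P_{t+1}\preceq P_t-\alpha P_t^2 .
\end{equation}
By \eqref{eq:step} and induction, this holds for all $t$. Inverting gives $P_{t+1}^{-1}\succeq P_t^{-1}+\alpha I$, and $P_0^{-1}\succeq2LI$. Finally, $\|P_{t+1}-P_t\|\le2\|M_t\|\|P_t\|$.
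\end{proof}

The exact rates depend on the precise slope of $P_t^{-1}$.

\begin{lem}[inverse covariance]\label{lem:inv}
Assume \eqref{eq:step}.
\begin{itemize}
\item[(a)] For linear operators, $0\preceq P_{t+1}^{-1}-P_t^{-1}-2H_{t+1}\preceq8L^2\|P_t\|I$.
\item[(b)] Let $\alpha>0$ and let Assumption~\ref{ass:nl}(i) hold. Then for $t\ge1$ we have $\|P_t^{-1}\|\lesssim t$ and
\[
P_{t+1}^{-1}=P_t^{-1}+2B_{t+1}(\bar z_t)+\cO(t^{-1/2}).
\]
\end{itemize}
\end{lem}

\begin{proof}
(a) Here $M_t=E_t^\top H_{t+1}E_t$. Hence $P_{t+1}=P_t^{1/2}(I-Q)^2P_t^{1/2}$, where $Q=P_t^{1/2}H_{t+1}P_t^{1/2}$ has its spectrum in $[0,\frac12]$. On this interval $1+2s\le(1-s)^{-2}\le1+2s+8s^2$. Apply this to $Q$ and multiply by $P_t^{-1/2}$ on both sides.

(b) Lemma~\ref{lem:collapse} gives $\|e_t^{(j)}\|^2\lesssim1/t$. By Taylor's formula,
\begin{equation}\label{eq:taylor}
Y_t=DG_{t+1}(\bar z_t)E_t+\cO(t^{-1}),\qquad \bar G_{t+1}=G_{t+1}(\bar z_t)+\cO(t^{-1}).
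\end{equation}
Thus $M_t\preceq2LE_t^\top E_t+\sC t^{-2}I$, and
\[
P_{t+1}\succeq P_t-2E_tM_tE_t^\top\succeq P_t\big(I-4LP_t-2\sC t^{-2}I\big).
\]
From a deterministic time $t_0$ on, $4L\|P_t\|+2\sC t^{-2}\le\frac12$. Since $(1-s)^{-1}\le1+2s$ on $[0,\frac12]$, we obtain
\[
\|P_{t+1}^{-1}\|\le(1+4\sC t^{-2})\|P_t^{-1}\|+8L,\qquad t\ge t_0 .
\]
Together with \eqref{eq:mono} for $t<t_0$, this yields $\|P_t^{-1}\|\lesssim t$.

By \eqref{eq:taylor} we also have $M_t=E_t^\top B_{t+1}(\bar z_t)E_t+\cO(t^{-3/2})$. So $N_t=P_t-P_{t+1}$ satisfies $N_t=2P_tB_{t+1}(\bar z_t)P_t+\cO(t^{-5/2})$. Insert this into the identity
\[
P_{t+1}^{-1}-P_t^{-1}=P_t^{-1}N_tP_t^{-1}+P_t^{-1}N_tP_{t+1}^{-1}N_tP_t^{-1},
\]
whose last term is $\cO(t^{-1})$.
\end{proof}

We now turn to moments. We use Burkholder's inequality in the form $\|\sum_id_i\|_q\le\sC_q(\sum_i\|d_i\|_q^2)^{1/2}$, for $q\ge2$ and martingale differences $d_i$ in a fixed finite-dimensional space. Part (a) below is a non-stationary version of an inequality of Peligrad, Utev and Wu \cite{PUW07}, and the dyadic method is theirs.

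\begin{lem}[moment bounds]\label{lem:mom}
Let $X$ be weakly dependent.
\begin{itemize}
\item[(a)] For all $s\ge0$, $n\ge1$ and $q\in[2,\infty)$, we have $\|\sum_{t=s+1}^{s+n}X_t\|_q\le\sC_q[X]_q\sqrt n$.
\item[(b)] For $T\ge2$, we have $\sum_{t=1}^Tt^{-1/2}X_t=\Os(\sqrt{\log T})$.
\item[(c)] If $X$ is vector valued and $\frac1n\E\|\sum_{t=1}^nX_t\|^2\to\sigma^2$, then
\[
\E\Big\|\sum_{t=1}^Tt^{-1/2}X_t\Big\|^2=(\sigma^2+o(1))\log T .
\]
\end{itemize}
\end{lem}

\begin{proof}
(a) By binary expansion it suffices to take $n=2^k$. For an interval $\mathcal I$ put $m_{\mathcal I}=\E[\sum_{t\in\mathcal I}X_t\mid\F_{\min\mathcal I-1}]$. For $0\le i\le k$, split $\{s+1,\dots,s+n\}$ into consecutive intervals of length $2^i$, and let $U_i$ be the sum of the corresponding $m_{\mathcal I}$.

The difference $\sum_tX_t-U_0$ is a sum of $n$ martingale differences with $L^q$ norms at most $2\sup_t\|X_t\|_q$. If $\mathcal I$ has left half $\mathcal I'$ and right half $\mathcal I''$, then
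\[
m_{\mathcal I'}+m_{\mathcal I''}-m_{\mathcal I}=m_{\mathcal I''}-\E[m_{\mathcal I''}\mid\F_{\min\mathcal I-1}].
\]
So $U_i-U_{i+1}$ is a sum of $n2^{-i-1}$ martingale differences with norms at most $2\rho_q(2^i)$. Finally $\|U_k\|_q\le\rho_q(2^k)$. Apply Burkholder's inequality at each level and add the bounds.

(b) Put $\bar\rho_i=\sum_{j\le i}\rho_q(2^j)$, so that $\sum_i2^{-i/2}\bar\rho_i<\infty$. Since $\rho_q$ is subadditive, $\rho_q(n)\le\bar\rho_i$ for $n\le2^i$. Let $\Psi_i=\sum_{2^i<t\le2^{i+1}}t^{-1/2}X_t$. Summation by parts writes $\Psi_i$ as a combination of the partial sums $\sum_{2^i<t\le n}X_t$, with nonnegative coefficients of total at most $2^{-i/2}$. Hence
\[
\Psi_i=\Os(1),\qquad \|\E[\Psi_i\mid\F_{2^i}]\|_q\le2^{-i/2}\bar\rho_i .
\]
The first bound also holds for an incomplete block. Therefore
\begin{equation}\label{eq:mart}
\sum_{t=1}^Tt^{-1/2}X_t=\sum_{0\le i<\lfloor\log_2T\rfloor}\big(\Psi_i-\E[\Psi_i\mid\F_{2^i}]\big)+\Os(1),
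\end{equation}
and Burkholder's inequality gives (b).

(c) Let $\Xi_n=\sum_{t\le n}X_t$. For $2^i\le m\le n\le2^{i+1}$, conditioning on $\F_m$ gives $|\E\langle\Xi_m,\Xi_n-\Xi_m\rangle|\lesssim2^{i/2}\bar\rho_i=o(2^i)$. Thus $\E\langle\Xi_m,\Xi_n\rangle=\sigma^2m+o(2^i)$, uniformly in this range. The variable $\Psi_i$ is a combination of these $\Xi_n$ with coefficients of absolute sum $\cO(2^{-i/2})$. Its second moment therefore agrees, up to $o(1)$, with the value it would have for uncorrelated increments of variance $\sigma^2$:
\[
\E\|\Psi_i\|^2=\sigma^2\sum_{2^i<t\le2^{i+1}}t^{-1}+o(1)=\sigma^2\log2+o(1).
\]
The martingale differences in \eqref{eq:mart} are orthogonal and have the same limiting second moment. This proves (c).
\end{proof}

The next estimate handles products of the data with the covariance and with the error.

\begin{lem}[slowly varying weights]\label{lem:slow}
Let $X$ be weakly dependent, $a\in[0,1]$ and $b\in\R$. Let $W_t$ be random linear maps, not necessarily adapted, with $W_t=\Os(t^{-a})$ and $W_{t+1}-W_t=\Os(t^{-1})$. Then, uniformly in $1\le n\le n'\le2n$,
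\[
\sum_{t=n}^{n'-1}t^bW_tX_{t+1}=\Os\big(n^{b+(1-a)/2}\big).
\]
\end{lem}

\begin{proof}
On $[n,2n]$ the maps $(t/n)^bW_t$ satisfy the same bounds as $W_t$, so we may take $b=0$. Cut the range into at most $2n^a$ intervals of length at most $l=\lceil n^{1-a}\rceil$. On each of them, summation by parts and Lemma~\ref{lem:mom}(a) bound the sum by
\[
\Os\big(n^{-a}\sqrt l+l\,n^{-1}\sqrt l\,\big)=\Os\big(n^{-a}\sqrt l\,\big).
\]
The total is $\Os(\sqrt l)$.
\end{proof}

\begin{lem}[ergodic and periodic data]\label{lem:mix}
Suppose that \eqref{eq:erg} or \eqref{eq:per} holds for all $\varepsilon\in(0,1]$, with $\tau_\varepsilon\le K\varepsilon^{-r}$ and $r<2$. Then $(A_t-A)$ is weakly dependent.
\end{lem}

\begin{proof}
After increasing $r$ we may assume that $\theta=1-1/r\in(\frac14,\frac12)$. Let $\rho^\ast(n)$ be the supremum, over $t\ge1$ and $m\le n$, of $\|\sum_{k=1}^m\E[A_{t+k}-A\mid\F_t]\|_\infty$. Cut such a sum into blocks of length $\tau_\varepsilon$. By the tower property, every complete block after the first contributes at most $\varepsilon\tau_\varepsilon$. Hence $\rho^\ast(n)\le\varepsilon n+2\rho^\ast(\tau_\varepsilon)$. For large $n$ choose $\varepsilon=(16K/n)^{1/r}$, which gives
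\[
\rho^\ast(n)\le\sC n^\theta+2\rho^\ast(\lfloor n/16\rfloor).
\]
Since $2\cdot16^{-\theta}<1$, induction yields $\rho^\ast(n)\lesssim n^\theta$. Allowing $t=0$ adds at most $A_{\max}$. As $\theta<\frac12$, the claim follows.
\end{proof}

\section{Convergence analysis: proofs of the main results}\label{sec:main}

We write $x_t=\bar z_t-\zo$ throughout, and treat the three theorems in turn.

\subsection{Finite-time convergence proof}

For linear operators and $\kappa=1$ we have $M_t=E_t^\top H_{t+1}E_t$ and
\begin{equation}\label{eq:lin}
x_{t+1}=x_t-P_t(H_{t+1}x_t-\xi_{t+1}).
\end{equation}
The columns of $E_t$ solve the homogeneous part of this recursion. Variation of constants gives the exact formula
\begin{equation}\label{eq:voc}
x_T=E_T\Big(y_0+\sum_{t=0}^{T-1}R_t\xi_{t+1}\Big),\qquad y_0=E_0^\top P_0^{-1}x_0,\quad R_t=(I-M_t)^{-1}E_t^\top .
\end{equation}
It follows by induction from $E_{t+1}=(I-P_tH_{t+1})E_t$ and $E_{t+1}R_t=P_t$. This formula needs no lower bound on the covariance, which is the source of the exponent $\lambda$ in \eqref{eq:old}. Since $\|M_t\|\le L\|P_t\|\le\frac12$,
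\begin{equation}\label{eq:R}
\|R_t\|\le2\|P_t\|^{1/2},\qquad \|R_t-E_t^\top\|+\|E_{t+1}-E_t\|\le3L\|P_t\|^{3/2}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
We have $\|P_t\|\le1/(\alpha(t+1))$, $\|y_0\|=\|P_0^{-1/2}x_0\|$ and $\Delta(\bar z_T)\le\frac L2\|x_T\|^2$. By \eqref{eq:voc} it suffices to prove
\begin{equation}\label{eq:goal}
\Big\|\sum_{t=0}^{T-1}R_t\xi_{t+1}\Big\|_2^2\lesssim\tau\log(e+T/\tau)+\varepsilon^2T .
\end{equation}
Split $\xi_{t+1}$ as in \eqref{eq:xi}. The matrix $R_t$ is $\F_t\vee\sigma(S_{t+1})$-measurable, so the terms $R_t\Pi S_{t+1}^\top w_{t+1}$ are martingale differences. Their second moments add up to $\cO(\log(eT))$, and $\log(eT)\le2\tau\log(e+T/\tau)$.

It remains to treat the bounded vectors $\zeta_t=\Pi(A_t-A)(z_\ast-\zo)$. Let $\mathcal I_k=\{k\tau,\dots,(k+1)\tau-1\}$. The blocks $\mathcal I_0$, $\mathcal I_1$ and the last incomplete block contain at most $3\tau$ indices. By \eqref{eq:R} they contribute $\cO(\sqrt\tau)$ to $\sum_tR_t\zeta_{t+1}$.

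On a complete block $\mathcal I_k$ with $k\ge2$, replace $R_t$ by $E_{(k-1)\tau}^\top$. By \eqref{eq:R} the error is $\cO(\tau^2(k\tau)^{-3/2})$, and these errors also sum to $\cO(\sqrt\tau)$. We are left with the sum, over $2\le k<\lfloor T/\tau\rfloor$, of
\[
Z_k=E_{(k-1)\tau}^\top\sum_{t\in\mathcal I_k}\zeta_{t+1}.
\]
Put $Z_k'=\E[Z_k\mid\F_{(k-1)\tau}]$. We have $\|Z_k\|\lesssim\sqrt{\tau/k}$, and Assumption~\ref{ass:scale} gives $\|Z_k'\|_2\lesssim\varepsilon\sqrt{\tau/k}$. Hence $\|\sum_kZ_k'\|_2\lesssim\varepsilon\sqrt T$. Since $Z_k$ is $\F_{(k+1)\tau}$-measurable, the variables $Z_k-Z_k'$ with $k$ of a fixed parity are orthogonal. Thus
\[
\Big\|\sum_k(Z_k-Z_k')\Big\|_2^2\lesssim\sum_{2\le k\le T/\tau}\frac\tau k\le\tau\log(e+T/\tau).
\]
This proves \eqref{eq:goal}.
\end{proof}

\subsection{Weakly dependent data convergence proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
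\emph{Step 1: the covariance.} Lemma~\ref{lem:inv}(a) gives $P_t^{-1}\succeq2\sum_{s\le t}H_s$, and Lemma~\ref{lem:mom}(a) gives $\sum_{s\le t}(H_s-H)=\Os(\sqrt t)$. By Markov's inequality, $P_t^{-1}\succeq tH$ outside an event of probability $\cO(t^{-q})$ for every $q$. Since always $\|P_t\|\le1/(2L)$, we obtain $P_t=\Os(1/t)$, also when $\alpha=0$. Summing Lemma~\ref{lem:inv}(a) now gives $P_t^{-1}=2tH+\Os(\sqrt t)$. Therefore $D_t=2tHP_t-I=(2tH-P_t^{-1})P_t$ satisfies
\begin{equation}\label{eq:D}
D_t=\Os(t^{-1/2}),\qquad D_{t+1}-D_t=\Os(t^{-1}),
\end{equation}
where the second bound uses Lemma~\ref{lem:collapse}.

\emph{Step 2: a preliminary rate.} By \eqref{eq:R}, Lemma~\ref{lem:slow} applies to $W_t=\sqrt t\,R_t$ with $a=0$ and $b=-\frac12$. The sequence $(\xi_t)$ is weakly dependent by \eqref{eq:xi}. So each dyadic range contributes $\Os(1)$ to the sum in \eqref{eq:voc}, and $x_t=\Os(t^{-1/2}\log(et))$. With \eqref{eq:lin} it follows that
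\begin{equation}\label{eq:x}
x_t=\Os(t^{-1/3}),\qquad x_{t+1}-x_t=\Os(t^{-1}).
\end{equation}

\emph{Step 3: the expansions.} Define
\begin{equation}\label{eq:omega}
\omega_t=D_t\xi_{t+1}-(I+D_t)(H_{t+1}-H)x_t .
\end{equation}
Since $2tP_t=H^{-1}(I+D_t)$, the recursion \eqref{eq:lin} becomes
\begin{equation}\label{eq:key}
2t(x_{t+1}-x_t)+x_t=H^{-1}\xi_{t+1}+r_t,\qquad r_t=H^{-1}(\omega_t-D_tHx_t).
\end{equation}
Apply Lemma~\ref{lem:slow} with $a=\frac13$ to the weights $D_t$ and to the weights $X\mapsto(I+D_t)Xx_t$. Its hypotheses hold by \eqref{eq:D} and \eqref{eq:x}. As $D_tHx_t=\Os(t^{-5/6})$, we get $\sum_{t=n}^{n'-1}t^br_t=\Os(n^{b+1/3})$ for $n\le n'\le2n$. Summing over dyadic ranges,
\begin{equation}\label{eq:rem}
\sum_{t=1}^{T-1}t^{-1/2}r_t=\Os(1),\qquad \sum_{t=1}^{T-1}r_t=\Os(T^{1/3}).
\end{equation}
By \eqref{eq:x},
\[
\sqrt{t+1}\,x_{t+1}-\sqrt t\,x_t=\frac{2t(x_{t+1}-x_t)+x_t}{2\sqrt t}+\Os(t^{-3/2}).
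\]
Sum over $1\le t<T$ and use \eqref{eq:key} and \eqref{eq:rem}. Shifting the index of $\xi$ costs $\Os(1)$, and \eqref{eq:exp1} follows. Next, summation by parts gives
\[
\sum_{t=1}^{T-1}\big(2t(x_{t+1}-x_t)+x_t\big)=2(T-1)x_T-\sum_{t=1}^{T-1}x_t=T(\hat z_T-\zo)-x_T .
\]
Together with \eqref{eq:key} and \eqref{eq:rem}, this proves \eqref{eq:exp2}.

\emph{Step 4: the loss.} On $\Z$ we have $\Delta(z)=\frac12\|H^{1/2}(z-\zo)\|^2$. Claims (i) and (ii) follow from the two expansions and Lemma~\ref{lem:mom}, applied to $X_t=H^{-1/2}\xi_t$.

For (iii), condition on all the operators. By \eqref{eq:xi}, the trace of the conditional covariance of $\sum_{t\le T}t^{-1/2}H^{-1/2}\xi_t$ is at least
\[
\lambda_{\min}(\Gamma)\sum_{t=1}^T\frac{\tr\big(H^{-1}(H_t-\alpha I)\big)}t=\lambda_{\min}(\Gamma)\tr(I-\alpha H^{-1})\log T+\Os(1).
\]
Here we used Lemma~\ref{lem:slow} with constant weights, $a=0$ and $b=-1$. Taking expectations and using \eqref{eq:exp1} gives (iii).
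\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Combine Lemma~\ref{lem:mix} with parts (i) and (iii) of Theorem~\ref{thm:sharp}.
\end{proof}

\subsection{Nonlinear convergence proof}

Let Assumption~\ref{ass:nl} hold. Part (i) shows that $z\mapsto B_t(z)$ is uniformly Lipschitz and that, on $\Z$,
\begin{equation}\label{eq:smooth}
\begin{split}
\|\nabla\Phi_t(z)\|&\lesssim1+\|z-\zo\|+\|w_t\|,\\
\|\nabla^2\Phi_t(z)\|+\|\nabla^3\Phi_t(z)\|&\lesssim1+\|w_t\| .
\end{split}
\end{equation}
By Lemma~\ref{lem:mom}(a), $\nabla\Phi(z)=\lim_n\frac1n\sum_{t\le n}\E\nabla\Phi_t(z)$ and $B=\lim_n\frac1n\sum_{t\le n}\E B_t$. Hence $\alpha I\preceq B\preceq LI$, and $\nabla\Phi$ has a finite Lipschitz constant $\ell$. The descent inequality and part (ii) give
\begin{equation}\label{eq:PL}
c_0^2\|z-\zo\|^2\le\|\nabla\Phi(z)\|^2\le2\ell\Delta(z)\le\ell^2\|z-\zo\|^2 .
\end{equation}
Part (ii) also gives $H\succeq c_0I$.

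The lower bounds will follow from a change of measure, so we analyze the algorithm on slightly shifted data from the start. Fix $v\ne0$ with $Hv=\mu Bv$. Put $\gamma=\nu/2$ if $\nu<1$, and $\gamma=\frac13$ otherwise. Call a deterministic sequence $(\beta_t)_{t\ge1}$ \emph{admissible} if it is nonincreasing, eventually zero, and satisfies $\beta_t\le t^{-\gamma}$. For $t\ge1$ we run \eqref{eq:DEKI} with $u_{t+1}$ replaced by
\begin{equation}\label{eq:shift}
u_{t+1}+\beta_tDG_{t+1}(\zo)v .
\end{equation}
The original algorithm is the case $\beta=0$. The symbols $\Phi_t$, $\xi_t$ and $H_t$ always refer to the unshifted data. \emph{All constants below are uniform over admissible $\beta$.}

Insert \eqref{eq:taylor} into the update of the mean, and put
\[
f_t=\beta_tDG_{t+1}(\bar z_t)^\top DG_{t+1}(\zo)v=\cO(t^{-\gamma}).
\]
For $t\ge1$ we obtain
\begin{equation}\label{eq:nl}
x_{t+1}=x_t-\kappa P_t\big(\nabla\Phi_{t+1}(\bar z_t)-f_t\big)+\cO\big(t^{-3/2}(1+\|x_t\|+\|w_{t+1}\|)\big).
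\end{equation}
We first prove convergence at some algebraic rate.

\begin{lem}[preliminary rate]\label{lem:crude}
There is $a\in(0,\gamma)$ such that $x_t=\Os(t^{-a})$. Moreover $x_{t+1}-x_t=\Os(t^{-1})$.
\end{lem}

\begin{proof}
By \eqref{eq:smooth} and \eqref{eq:nl},
\begin{equation}\label{eq:incr}
\|x_{t+1}-x_t\|\le\frac{\sC_1}t\big(1+\|x_t\|+\|w_{t+1}\|\big).
\end{equation}
Since $x_1=\Os(1)$, taking $L^q$ norms and iterating gives $x_t=\Os(t^{\sC_1})$.

Consider the block from $s=k^2$ to $s+n=(k+1)^2$, and put $\Lambda_k=1+\frac1n\sum_{i=1}^n\|w_{s+i}\|=\Os(1)$. For $s\le t\le s+n$, Gronwall's inequality applied to \eqref{eq:incr}, and Lemma~\ref{lem:collapse}, give
\begin{equation}\label{eq:block}
\|x_t-x_s\|\lesssim k^{-1}\Lambda_k(1+\|x_s\|),\qquad \|P_t-P_s\|\lesssim k^{-3}.
\end{equation}
Summing \eqref{eq:nl} over the block and using \eqref{eq:smooth}, we get
\begin{equation}\label{eq:frozen}
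x_{s+n}=x_s-\kappa P_s\sum_{i=1}^n\nabla\Phi_{s+i}(\bar z_s)+\cO\big((k^{-2}+k^{-1-2\gamma})\Lambda_k^2(1+\|x_s\|)\big).
\end{equation}

To replace the sum by $n\nabla\Phi(\bar z_s)$, define
\[
\eta_k(z)=\frac{\big\|\frac1n\sum_{i=1}^n\nabla\Phi_{s+i}(z)-\nabla\Phi(z)\big\|}{1+\|z-\zo\|}.
\]
By Lemma~\ref{lem:mom}(a), $\eta_k(z)=\Os(k^{-1/2})$ uniformly in deterministic $z\in\Z$. By \eqref{eq:smooth}, both the supremum and the Lipschitz constant of $\eta_k$ are $\cO(\Lambda_k)$. The ball in $\Z$ of radius $k^{2\sC_1+1}$ around $\zo$ has a $k^{-1}$-net with $\cO(k^N)$ points, for a fixed $N$. For $q\ge4N$, the maximum of $\eta_k$ over the net has $L^q$ norm $\cO(k^{N/q-1/2})=\cO(k^{-1/4})$. The probability that $\bar z_s$ lies outside the ball is $\cO(k^{-q})$ for every $q$. Hence $\eta_k(\bar z_s)=\Os(k^{-1/4})$. With $\gamma'=\min(\frac14,2\gamma)$, equation \eqref{eq:frozen} becomes
\[
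\big\|\bar z_{s+n}-\big(\bar z_s-\kappa nP_s\nabla\Phi(\bar z_s)\big)\big\|\le k^{-1}\theta_k(1+\|x_s\|),\qquad \theta_k=\Os(k^{-\gamma'}).
\]

By \eqref{eq:PL}, the function $\sqrt\Delta$ is Lipschitz and comparable to $\|z-\zo\|$. By Lemmas~\ref{lem:collapse} and~\ref{lem:inv}(b), the eigenvalues of $\kappa nP_s$ lie between two deterministic positive multiples of $1/k$. Put $U_k=\Delta(\bar z_{k^2})^{1/2}$. The descent inequality and \eqref{eq:PL} then give a deterministic $c_1>0$ such that, for all $k$ beyond a deterministic threshold,
\[
U_{k+1}\le\Big(1-\frac{2c_1}k\Big)U_k+\frac{\sC\theta_k}k(1+U_k).
\]
The event $\{\sC\theta_k>c_1\}$ has probability $\cO(k^{-q})$ for every $q$, while $U_k=\Os(k^{2\sC_1})$. By H\"older's inequality, $\sC\theta_kU_k\le c_1U_k+\Os(k^{-1})$. Therefore
\[
\|U_{k+1}\|_q\le\Big(1-\frac{c_1}k\Big)\|U_k\|_q+\sC_qk^{-1-\gamma'}.
\]
Induction gives $U_k=\Os(k^{-2a})$ whenever $0<2a<\min(c_1,\gamma')$. The two claims now follow from \eqref{eq:block} and \eqref{eq:incr}.
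\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nl}]
\emph{Step 1: linearization.} Suppose that $x_t=\Os(t^{-a})$ for some $a\in(0,\gamma)$, and put $a'=\min(2a,\frac12)$. Lemmas~\ref{lem:inv}(b) and~\ref{lem:mom}(a) and the Lipschitz continuity of $B_t(\cdot)$ give $P_t^{-1}=2tB+\Os(t^{1-a})$. We now set $D_t=2tBP_t-I$, so that
\[
D_t=\Os(t^{-a}),\qquad D_{t+1}-D_t=\cO(t^{-1}).
\]
By \eqref{eq:smooth} and Assumption~\ref{ass:nl}(i),
\begin{align*}
\nabla\Phi_{t+1}(\bar z_t)&=H_{t+1}x_t-\xi_{t+1}+\Os(t^{-2a}),\\
(I+D_t)f_t&=\beta_t(B_{t+1}-\alpha I)v+\Os(t^{-2a}).
\end{align*}
Multiply \eqref{eq:nl} by $2tB/\kappa$ and define $\omega_t$ by \eqref{eq:omega}. Since $D_tHx_t=\Os(t^{-2a})$,
\begin{equation}\label{eq:nlkey}
\frac{2t}\kappa B(x_{t+1}-x_t)+Hx_t=\beta_t(B-\alpha I)v+\psi_t+\Os(t^{-a'}),
\end{equation}
where $\psi_t=\xi_{t+1}+\omega_t+\beta_t(B_{t+1}-B)v$. Lemma~\ref{lem:slow}, used with decay exponent zero, gives $\sum_{t=n}^{n'-1}t^b\psi_t=\Os(n^{b+1/2})$ for $n\le n'\le2n$. For the last term of $\psi_t$ we use one more summation by parts, as $\beta$ is monotone with values in $[0,1]$.

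Let $v'$ be any eigenvector, $Hv'=\mu'Bv'$. Put $m=\kappa\mu'/2\ge\nu/2$ and $\chi_t=\langle Bv',x_t\rangle$. By Lemma~\ref{lem:crude},
\[
(t+1)^m\chi_{t+1}-t^m\chi_t=t^{m-1}\big(t(\chi_{t+1}-\chi_t)+m\chi_t\big)+\Os(t^{m-2}).
\]
Take the inner product of \eqref{eq:nlkey} with $\frac\kappa2t^{m-1}v'$ and sum. For $n\le n'\le2n$ we obtain
\begin{equation}\label{eq:dyad}
(n')^m\chi_{n'}-n^m\chi_n=\frac\kappa2\langle v',(B-\alpha I)v\rangle\sum_{t=n}^{n'-1}t^{m-1}\beta_t+\Os(n^{m-a'}).
\end{equation}

\emph{Step 2: improving the exponent.} The right-hand side of \eqref{eq:dyad} is $\Os(n^{m-\min(2a,\gamma)})$, and $m\ge\gamma$. The eigenvectors $v'$ span $V$. Summing over dyadic ranges therefore gives $x_t=\Os(t^{-\min(2a,\gamma)}\log(et))$. Start from Lemma~\ref{lem:crude} and repeat this step finitely often. We can then take $a$ as close to $\gamma$ as we wish. Thus \eqref{eq:dyad} holds with
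\[
a'>\nu/2\quad\text{if }\nu<1,\qquad a'=\tfrac12\quad\text{if }\nu\ge1 .
\]

\emph{Step 3: upper bounds.} For $\beta=0$, summing \eqref{eq:dyad} and using $m\ge\nu/2$ gives
\[
x_T=\Os\Big(\sum_{1\le2^i\le T}(2^i/T)^{\nu/2}\,2^{-ia'}\Big).
\]
The sum has order $T^{-\nu/2}$, $T^{-1/2}\log T$ and $T^{-1/2}$ in the three cases. With \eqref{eq:PL}, this proves the upper bounds.

\emph{Step 4: lower bounds.} Take $v'=v$ as in the statement, so that $m=\nu/2$ and $c_v=\frac\kappa2\langle v,(B-\alpha I)v\rangle>0$. The iterates are measurable functions of the operators and the data. Let $\mathbb P_\beta$ be the joint law of the operators and the data \eqref{eq:shift}. Given the exogenous operators, the shift translates finitely many independent Gaussian vectors. So $\mathbb P_\beta$ has a density $\mathcal L_\beta$ with respect to $\mathbb P_0$, and
\begin{equation}\label{eq:dens}
\int\mathcal L_\beta^2\,\mathrm d\mathbb P_0=\E\exp\Big(\sum_t\beta_t^2\|\Gamma^{-1/2}DG_{t+1}(\zo)v\|^2\Big)\le\exp\Big(\sC\sum_t\beta_t^2\Big).
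\end{equation}

Let $\nu<1$. By \eqref{eq:dyad}, $T^m\chi_T$ converges in $L^2(\mathbb P_0)$. Suppose that the limit is zero. By absolute continuity, $T^m\chi_T\to0$ in $\mathbb P_\beta$-probability for every admissible $\beta$. But for $\beta_t=t^{-m}\mathbf 1_{\{t<N\}}$, summing \eqref{eq:dyad} gives
\[
T^m\chi_T=c_v\log N+\Os(1),
\]
uniformly in $T\ge N\ge2$. For large fixed $N$ this is a contradiction. Hence, for the original algorithm, $T^\nu\E\chi_T^2$ has a positive limit.

Let $\nu>1$. For $\Theta\ge1$ and $T\ge\Theta^6$, the sequence $\beta_t=\Theta T^{-1/2}\mathbf 1_{\{t<T\}}$ is admissible. Since $m>\frac12$, summing \eqref{eq:dyad} gives
\[
\sqrt T\chi_T=c_v\Theta\,T^{-m}\sum_{t=1}^{T-1}t^{m-1}+\Os(1),
\]
with a remainder that is uniform in $\Theta$. The first term tends to $c_v\Theta/m$. Fix $\Theta$ so large that $\mathbb P_\beta(\sqrt T\chi_T\ge1)\ge\frac12$ for all large $T$. The Cauchy--Schwarz inequality and \eqref{eq:dens} then give $\mathbb P_0(\sqrt T\chi_T\ge1)\ge\frac14e^{-\sC\Theta^2}$.

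In both cases the lower bound follows, because $\Delta(\bar z_T)\gtrsim\chi_T^2$ by \eqref{eq:PL}.
\end{proof}

\section{Examples}\label{sec:ex}

Three examples show the limits of the results. In all of them $d=p=1$, $\kappa=1$, the operators are exogenous, and the filtration is the natural one. In the first two we take $A=\frac12$, $A_{\max}=1$, $S_t=\sqrt{A_t}$, $\alpha>0$ and $z_\ast\ne0$, so that $z_\ast\ne\zo$.

\begin{example}[dependence on $\varepsilon$ and $\tau$]
The constant sequence $A_t=\frac12+\varepsilon$, with $\varepsilon\le\frac12$, satisfies Assumption~\ref{ass:scale} with $\tau=1$. Apply Theorem~\ref{thm:sharp} with $\frac12+\varepsilon$ in place of $A$. The mean converges to a point whose distance from $\zo$ is of order $\varepsilon$. So the term $\varepsilon^2$ in Theorem~\ref{thm:finite} cannot be reduced.

Next let $A_t=\frac12(1+s_{\lceil t/\tau\rceil})$, with independent symmetric signs $s_k$. Assumption~\ref{ass:scale} holds with $\varepsilon=0$, and Theorem~\ref{thm:sharp}(ii) applies with $\sigma^2\ge\tau(z_\ast-\zo)^2/(4H)$. So the term $\tau\log(e+T/\tau)/T$ is attained as $T\to\infty$, up to a factor independent of $\tau$.
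\end{example}

\begin{example}[slow mixing]\label{ex:slow}
Let $A_t=\frac12(1+t^{-1/r})$ with $r\ge2$. Both \eqref{eq:erg} and \eqref{eq:per} hold with $\tau_\varepsilon$ of order $\varepsilon^{-r}$. The numbers $P_t$ are deterministic and comparable to $1/(t+1)$. Formula \eqref{eq:voc} reads
\[
\frac{x_T}{\sqrt{P_T}}=\frac{x_0}{\sqrt{P_0}}+\sum_{t=0}^{T-1}\frac{P_t}{\sqrt{P_{t+1}}}\,\xi_{t+1},\qquad \E\xi_t=\tfrac12t^{-1/r}(z_\ast-\zo).
\]
Hence $|\E x_T|\gtrsim T^{-1/2}\sum_{t\le T}t^{-1/2-1/r}$ for large $T$. For $r=2$ this gives $\E\Delta(\bar z_T)\gtrsim\log(T)^2/T$, so the range $r<2$ in Corollary~\ref{cor:main} is optimal. For $r>2$ it gives $\E\Delta(\bar z_T)\gtrsim T^{-2/r}$. In particular the first bound of \cite[Theorem 2.3]{WCT24}, which depends on $\tau_\varepsilon$ only through logarithms, needs a restriction on the growth of $\tau_\varepsilon$.
\end{example}

\begin{example}[both nonlinear regimes occur]
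Let $G_t(z)=a_tg(z)$, where $g(z)=\sin(z-s)$ with $s\in\{0,1\}$, and the $a_t$ are bounded and i.i.d.\ with $\E a_t^2=1$. Take $z_\ast=1$ and $\alpha=3$. Then $\Phi(z)=\frac12(g(z)-g(1))^2+\frac32z^2$ satisfies $\Phi''\ge1$, so Assumption~\ref{ass:nl} holds. Since $\Phi'(0)<0<\Phi'(1)$, we have $\zo\in(0,1)$. Moreover
\[
B-\alpha=g'(\zo)^2>0,\qquad H-B=\big(g(\zo)-g(1)\big)g''(\zo).
\]
For $s=0$ we have $H>B$, and the expected excess loss of DEKI has exact order $1/T$. For $s=1$ we have $H<B$, and the exact order is $T^{-\mu}$ with $\mu=H/B<1$. Linear problems lie on the boundary $H=B$ between these cases.
\end{example}

\section{Conclusion}\label{sec:conc}

For linear dynamic inverse problems, DEKI behaves like a stochastic Newton method with half the optimal gain. Its excess loss has exact order $\log(T)/T$, and the extrapolation \eqref{eq:extra} removes the logarithm. For nonlinear operators the exponent is set by the ratio of the Hessian to the Gauss--Newton matrix. The following questions remain open.
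\begin{itemize}
\item In the nonlinear critical case $\nu=1$ we have not determined the power of the logarithm. The worst case lies between $\log(T)/T$, attained by linear operators, and $\log(T)^2/T$.
\item Theorem~\ref{thm:nl} assumes that $\Phi$ has a single critical point in $\Z$. Objectives with several local minimizers need a different global argument.
\item For $J\le d$ our limit is the minimizer over $\Z$. It would be useful to know whether randomization, as in \cite{LLSW26}, can reach the full-space minimizer at the rate $1/T$ with dependent data.
\end{itemize}

\end{document}
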